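# TRUNCATED MARKOV CHAINS THAT CONVERGE FROM EVERY STATE AT THE AVERAGE-CASE RATE

Claude

*Autonomous unpublished manuscript*

Suppose a Markov chain on a general state space is within total variation distance $\varepsilon$ of its invariant distribution $\pi$ after $t$ steps, on average over starting states drawn from $\pi$. Fix $\eta,\delta>0$. We show that, if $\varepsilon$ is small enough, a set of probability $O(\varepsilon)$ can be removed so that the truncated chain is uniformly ergodic and is within $\delta$ of $\pi$ after $\lceil(1+\eta)t\rceil$ steps from every remaining state. The constants depend only on $\eta$ and $\delta$. Reversibility is not required, and steps that leave the retained set may be redirected arbitrarily. For reversible chains we also show that a weak Poincaré inequality with a small remainder is equivalent, up to absolute constants, to a spectral gap after truncation. This avoids the quadratic loss of conductance arguments. The retained sets are defined by fixed point equations, and no efficient method for computing them is claimed.

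*AMS subject classifications.* 60J05, 60J22, 65C05.

*Key words and phrases.* Markov chain Monte Carlo, truncation, uniform ergodicity, mixing time, weak Poincaré inequality, cutoff.

## 1. Introduction

Let $P$ be the transition kernel of a Markov chain used to sample from a distribution $\pi$. Its error after $n$ steps can be measured at the worst starting state or averaged over starting states:

$$\sup_x\|P^n(x,\cdot)-\pi\|\qquad\text{or}\qquad \beta(n)=\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|.$$

The first quantity tends to zero exactly when the chain is uniformly ergodic. This is the most convenient case. For example, every square integrable function then satisfies a central limit theorem [Tierney (1994), Theorem 5]. The second quantity measures the dependence between states $n$ steps apart in a stationary run, and it tends to zero for every irreducible aperiodic chain with invariant distribution $\pi$. The two can behave very differently, since the first may be governed by a region of negligible probability.

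Tierney (1994) makes two practical observations that bear on this difference. His Section 4.1 notes that the spacing needed for nearly independent output is usually much shorter than the time needed to reach equilibrium. His Section 4.4 recommends restricting the state space to a region of almost full probability, and remarks that this often yields uniform ergodicity. His Corollary 3 supports the remark for certain Metropolis kernels, through a minorization whose constant is typically exponentially small in the dimension. This leaves two questions. Can truncation always produce uniform ergodicity, and what rate can it produce?

Most related work assumes that a well-behaved restriction is available and deduces properties of the original chain or of an approximation to it [Röckner and Wang (2001), Medina-Aguayo, Rudolf and Schweizer (2020), Atchadé (2021), Andrieu, Lee, Power and Wang (2022) and Yang and Rosenthal (2023)]. A poorly chosen truncation need not even approximate the invariant distribution [Wolf (1980)]. On countable spaces, Infanger, Glynn and Liu (2022) show that sublevel sets of a suitable Lyapunov function avoid this problem.

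The general method available for finding a rapidly mixing restriction is to delete sets of small conductance. It appears in expander pruning [Saranurak and Wang (2019)], in ergodic theory [Marrakchi (2018)] and in the theory of asymptotic expanders [Khukhro, Li, Vigolo and Zhang (2021)]. The result closest to ours is that of Chakraborti, Kim, Kim, Kim and Liu (2022). If the random walk on a regular graph with $N$ vertices mixes in $t$ steps from a fixed fraction of the vertices, they find a large subgraph with conductance at least of order $1/t$. Cheeger's inequality then gives a spectral gap at least of order $1/t^2$ and a mixing time $O(t^2\log N)$. On a general state space, conductance alone gives no uniform bound.

This paper shows that neither the square nor the logarithm is needed. After a suitable truncation, the time to reach equilibrium from the worst state is essentially the spacing at which the original chain gives nearly independent output. Section 3 proves this for arbitrary kernels, including approximate algorithms with no invariant distribution. Section 4 proves a companion result for reversible chains: convergence in $t$ steps from warm starts gives a spectral gap at least of order $1/t$ after truncation. Section 5 shows that the form of the constant in the first result cannot be improved.

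## 2. Truncated chains

**2.1. Notation and definitions.** The state space $E$ carries a countably generated $\sigma$-algebra, and all sets and functions are measurable. We write $\nu f=\int f\,d\nu$ and

$$\|\nu-\nu'\|=\sup_H|\nu(H)-\nu'(H)|.$$

Thus $|\nu f-\nu' f|\le\|\nu-\nu'\|$ for probability measures $\nu,\nu'$ and $0\le f\le1$. Probabilities for the chain $X_n$ with kernel $P$ and initial distribution $\nu$ are written $\mathbb P_\nu$. For a set $A$, let

$$\sigma_A=\inf\{n\ge0:X_n\notin A\},\qquad \pi_A=\pi(\,\cdot\mid A).$$

The definition of $\beta(n)$ makes sense for any probability measure $\pi$. If $\pi$ is invariant, then $\beta$ is nonincreasing.

A *truncation* of $P$ to a nonempty set $A$ is any Markov kernel $Q$ on $A$ such that

$$Q(x,H)\ge P(x,H)\qquad\text{for all }x\in A\text{ and }H\subset A.$$

Steps that remain in $A$ are kept, and the others are replaced by steps to arbitrary points of $A$.

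**2.2. Some truncation schemes.** The simplest truncation rejects steps that leave $A$:

$$P_A(x,H)=P(x,H)+P(x,A^c)1_H(x).$$

If $P$ is reversible with respect to $\pi$, then $P_A$ is reversible with respect to $\pi_A$. If $P$ is a Metropolis–Hastings kernel for $\pi$, then $P_A$ is the Metropolis–Hastings kernel for $\pi_A$ with the same proposal.

The random scan Gibbs sampler and the hit-and-run sampler for $\pi_A$ are truncations of the corresponding samplers for $\pi$, because conditioning on $A$ increases conditional probabilities inside $A$. The simple random walk on an induced subgraph is a truncation of the walk on the whole graph. In each case the chain stays put if no move is available. Projecting onto $A$, and restarting from a fixed point of $A$, are also truncations.

For a cycle of kernels, the definition treats a full cycle as one step. It does not cover imposing the constraint after each component.

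**2.3. Two properties of truncations.** Only the following facts about $Q$ are needed. The first is the observation behind the use of sublevel sets by Infanger, Glynn and Liu (2022).

**LEMMA 1.** *Let $Q$ be a truncation of $P$ to $A$.*

(a) *If $v:E\to[0,1]$ equals $1$ outside $A$, then $Qv\le Pv$ on $A$.*

(b) *If $\nu$ and $\nu'$ are probability measures on $E$ and $A$, respectively, and $\nu'\ge\nu$ on subsets of $A$, then $\|\nu'Q^n-\nu P^n\|\le\mathbb P_\nu(\sigma_A\le n)$.*

PROOF. The measure $Q(x,\cdot)$ is the restriction of $P(x,\cdot)$ to $A$ plus a measure of mass $P(x,A^c)$. This gives (a). For (b), both $\nu'Q^n$ and $\nu P^n$ dominate the measure $\mathbb P_\nu(X_n\in\cdot\,,\ \sigma_A>n)$. □

Applying (b) to point masses and integrating gives

$$\beta(n)\le\sup_{x\in A}\|Q^n(x,\cdot)-\pi\|+\mathbb P_\pi(\sigma_A\le n).\tag{1}$$

So a truncation that rarely intervenes cannot improve on the average-case rate. We now show that it can attain that rate.

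## 3. Uniform ergodicity

**3.1. The main result.** The measure $\pi$ in the following theorem need not be invariant. If it is, then (2) only requires $\beta(t)\le\varepsilon\le 1/K$.

**THEOREM 1.** *Let $P$ be a Markov kernel and $\pi$ a probability measure. Let $1\le s\le t$ be integers, let $0<\delta\le1/4$ and set $K=(10/\delta)^{30t/s}$. Suppose*

$$\beta(n)\le\varepsilon\le1/K\qquad\text{for }t\le n\le2t.\tag{2}$$

*Then there is a set $A$ with $\pi(A)>0$ and the following properties.*

(i) *$\mathbb P_\pi(\sigma_A\le2t)\le K\varepsilon$. In particular, $\pi(A^c)\le K\varepsilon$.*

(ii) *Every truncation $Q$ of $P$ to $A$ satisfies*

$$\sup_{x\in A}\|Q^n(x,\cdot)-\pi\|\le\delta\qquad\text{for all }n\ge t+s.$$

(iii) *Every such $Q$ has a unique invariant distribution $\pi_Q$. It satisfies $\|\pi_Q-\pi\|\le K\varepsilon$ and*

$$\sup_{x\in A}\|Q^n(x,\cdot)-\pi_Q\|\le(2\delta)^{\lfloor n/(t+s)\rfloor}\qquad\text{for all }n.$$

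For $0<\eta\le1$ and $s=\lceil\eta t\rceil$, the constant $K$ is at most $(10/\delta)^{30/\eta}$. This bound does not depend on $t$, the chain or the state space.

The obvious candidate for $A$ is the set of states from which the original chain converges quickly. However, paths from those states may pass through the deleted ones, so deletion can create new slow states. Deleting these in turn may create more. We control this process by constructing $A$ together with a drift function.

**3.2. A drift function.** The function in the next proposition drives the chain toward a set $B$. From $B$, the original chain converges and is unlikely to leave $A$ while doing so.

**PROPOSITION 1.** *Let $0<\theta\le1/40$, $r>1$ and $R=r^{2t}$. Suppose $\beta(n)\le\varepsilon$ for $t\le n\le2t$, where $84R^4\varepsilon\le\theta^2$. Then there are a function $v:E\to[0,1]$ and a subset $B$ of $A=\{v<1\}$ such that:*

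(a) *$Pv+\theta=(v+\theta)/r$ on $A\setminus B$;*

(b) *on $B$ we have $Pv=(1+1/t)v$, $v\le\theta$ and $\|P^t(x,\cdot)-\pi\|\le\theta/4$;*

(c) *$\pi v\le21R^3\varepsilon/\theta$.*

PROOF. Let

$$D=\{x:\|P^t(x,\cdot)-\pi\|>\theta/(4R)\},\qquad \rho=\frac t{t+1}.$$

For $f:E\to[0,1]$ and $u=Pf(x)$, define

$$\Phi f(x)=\begin{cases}\rho u,&\text{if }x\notin D\text{ and }u\le\theta,\\ \min\{1,\ ru+(r-1)\theta\},&\text{otherwise.}\end{cases}$$

For each $x$, this is a nondecreasing left continuous function of $u\in[0,1]$. Hence the functions $v_0=0$ and $v_{j+1}=\Phi v_j$ increase to a solution of $v=\Phi v$. With $B=\{x\notin D:Pv(x)\le\theta\}$, this equation gives $B\subset A$, (a) and (b). It remains to prove (c).

We use two bounds on $\Phi$. If $u>\theta$, then $ru+(r-1)\theta\le(2r-1)u\le r^2u$. Therefore

$$\Phi f\le r^2Pf+(r-1)\theta1_D.\tag{3}$$

Next, the value $z$ in the second case of the definition satisfies $z+\theta\le r(u+\theta)$, so

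$$z-u\le(1-1/r)(z+\theta)\le2\log r.$$

Since $1+2(t+1)\log r\le1+2\log R\le2R$, it follows that

$$z\le\rho u+\frac{2R}{t+1}.\tag{4}$$

We also need a nearly invariant measure. The hypothesis implies $\|\pi P^n-\pi\|\le\varepsilon$ for $t\le n\le2t$. Hence

$$\|\pi P^k-\pi\|\le\|\pi P^k-\pi P^{t+k}\|+\varepsilon\le2\varepsilon,\qquad 0\le k\le t.\tag{5}$$

The average $\mu=t^{-1}\sum_{k=0}^{t-1}\pi P^k$ therefore satisfies $\|\mu-\pi\|\le2\varepsilon$ and $\|\mu P-\mu\|\le\varepsilon/t$.

Now set

$$h=(r-1)\sum_{k=1}^{t-1}r^{2k-2}P^k1_D,\qquad S=D\cup\{h>1/2\}.$$

Markov's inequality gives $\pi(D)\le4R\varepsilon/\theta$. By (5), $\pi P^k(D)\le\pi(D)+2\varepsilon\le5R\varepsilon/\theta$ for $k\le t$. The coefficients in $h$ sum to $(r^{2t-2}-1)/(r+1)\le R/2$, so $\pi(h>1/2)\le5R^2\varepsilon/\theta$. Thus

$$\mu(S)\le\pi(S)+2\varepsilon\le10R^2\varepsilon/\theta.$$

Let $a=\varepsilon+2R\mu(S)$. We show by induction that $\mu v_j\le a$ for all $j$. This holds for $j=0$. If it holds for $j$, then

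$$\pi v_j\le a+2\varepsilon\le21R^3\varepsilon/\theta\le\theta/(4R).\tag{6}$$

Since $v_j\le\Phi v_j$, applying (3) a total of $t-1$ times gives

$$Pv_j\le R\,P^tv_j+\theta h.$$

If $x\notin S$, then $P^tv_j(x)\le\pi v_j+\theta/(4R)\le\theta/(2R)$ and $h(x)\le1/2$. Hence $Pv_j(x)\le\theta$, and $v_{j+1}(x)$ is given by the first case of the definition. Together with (4), this yields

$$v_{j+1}\le\rho Pv_j+\frac{2R}{t+1}1_S.$$

Integrating with respect to $\mu$ gives

$$\mu v_{j+1}\le\frac t{t+1}\Big(a+\frac\varepsilon t\Big)+\frac{2R\mu(S)}{t+1}=a.$$

So (6) holds for every $j$, and (c) follows by monotone convergence. □

PROOF OF THEOREM 1. Take $\theta=\delta/10$ and $r=\theta^{-3/s}$. Then $R=\theta^{-6t/s}\ge\theta^{-6}$ and $K=R^5$. Hence $84R^4\varepsilon\le84/R\le\theta^2$, and Proposition 1 applies.

By (a) and (b), $Pv\le(1+1/t)v$ throughout $A$. The process $(1+1/t)^{-n}v(X_n)$, stopped at $\sigma_A$, is therefore a nonnegative supermartingale. Since $v=1$ outside $A$ and $(1+1/t)^{2t}\le8$,

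$$\mathbb P_x(\sigma_A\le2t)\le8v(x)\qquad\text{for all }x.\tag{7}$$

By (c),

$$\zeta:=\mathbb P_\pi(\sigma_A\le2t)\le168R^3\varepsilon/\theta\le R^4\varepsilon<1.$$

This proves (i) and shows that $\pi(A)>0$.

Let $Q$ be a truncation to $A$, and let $y\in B$. For $t\le n\le2t$, Lemma 1(b), (7), Proposition 1(b) and (5) give

$$\|Q^n(y,\cdot)-\pi\|\le8\theta+\|P^n(y,\cdot)-\pi P^{n-t}\|+2\varepsilon\le8\theta+\theta/4+2\varepsilon\le9\theta.\tag{8}$$

By Lemma 1(a) and Proposition 1(a), $Q(v+\theta)\le(v+\theta)/r$ on $A\setminus B$. Since $\theta\le v+\theta\le2$, the probability that the $Q$-chain has not visited $B$ by time $s$ is at most $2r^{-s}/\theta\le\theta$, from any starting state. If the first visit occurs by time $s$, then the time remaining until $m=t+s$ lies between $t$ and $2t$. The Markov property and (8) now give

$$\|Q^m(x,\cdot)-\pi\|\le10\theta=\delta\qquad\text{for all }x\in A.$$

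Conditioning on the state at time $n-m$ extends this to all $n\ge m$, proving (ii).

Any two rows of $Q^m$ are within $2\delta\le1/2$ of each other. So $Q^m$ contracts total variation distances by the factor $2\delta$. This gives the existence and uniqueness of $\pi_Q$ and the rate in (iii). Finally, Lemma 1(b) gives

$$\|\pi_AQ^m-\pi_A\|\le\|\pi_AQ^m-\pi P^m\|+\|\pi P^m-\pi\|+\|\pi-\pi_A\|\le2\zeta+\varepsilon.$$

By the contraction, $\|\pi_Q-\pi_A\|\le2(2\zeta+\varepsilon)$. Thus $\|\pi_Q-\pi\|\le5\zeta+2\varepsilon\le K\varepsilon$. □

**3.3. Approximate algorithms and excluded regions.** Rounding or discretization can turn a convergent chain into a transient one [Roberts and Tweedie (1996) and Roberts, Rosenthal and Schwartz (1998)]. Because Theorem 1 does not assume invariance, it can repair such a chain when the error is small on average. It also allows a prescribed region to be excluded, such as one where the density cannot be evaluated reliably.

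**COROLLARY 1.** *Let $P_0$ have invariant distribution $\pi$ and average errors $\beta_0(n)$. Let $P$ be any kernel and $F$ any set. With $s,t,\delta,K$ as in Theorem 1, put*

$$\varepsilon=\beta_0(t)+2t\Big\{\pi(F)+\int\pi(dx)\|P(x,\cdot)-P_0(x,\cdot)\|\Big\}.$$

*If $\varepsilon\le1/K$, then the conclusions of Theorem 1 hold for $P$, with a set $A$ disjoint from $F$.*

PROOF. Let $P'$ agree with $P$ outside $F$, and make every point of $F$ absorbing. The identity

$$P_0^n-(P')^n=\sum_{k=0}^{n-1}P_0^k(P_0-P')(P')^{n-k-1}$$

and the invariance of $\pi$ under $P_0$ show that $P'$ satisfies (2). Apply Theorem 1 to $P'$. If $A$ contained a point of $F$, then (ii) for $P'_A$ would give $\pi(F)\ge1-\delta$, contradicting $\pi(F)\le\varepsilon$. So $A$ is disjoint from $F$, and $P$ and $P'$ agree on $A$. □

In particular, uniform ergodicity can be obtained by truncation under the minimal assumptions used to justify a Markov chain method.

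**COROLLARY 2.** *Suppose $P$ is $\pi$-irreducible and aperiodic with invariant distribution $\pi$, and let the sets $E_j$ increase to $E$. For each $\eta>0$ there is a set $A$, contained in some $E_j$, such that $\pi(A^c)\le\eta$ and every truncation $Q$ to $A$ is uniformly ergodic with $\|\pi_Q-\pi\|\le\eta$.*

PROOF. Under these assumptions $\|P^n(x,\cdot)-\pi\|\to0$ for $\pi$-almost all $x$ [Tierney (1994), Theorem 1]. Hence $\beta(n)\to0$. Apply Corollary 1 with $P_0=P$, $s=t$, $\delta=1/4$ and $F=E_j^c$, choosing first $t$ and then $j$ large. □

Thus $A$ can be taken bounded in $\mathbb R^k$, and finite when $E$ is countable. No Lyapunov function has to be assumed.

**3.4. Cutoff and well-mixing states.** Some families of chains converge abruptly from typical states but much more slowly from exceptional ones. The random walk on the giant component of a sparse random graph is a standard example [Berestycki, Lubetzky, Peres and Sly (2018)]. Truncation turns cutoff on average into cutoff from the worst state, at the same time.

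**COROLLARY 3.** *Let $P_N$ have invariant distribution $\pi_N$, and let $t_N\to\infty$. Suppose $\beta_N(\lfloor ct_N\rfloor)$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$. Then there are sets $A_N$ with $\pi_N(A_N)\to1$ such that, for any truncations $Q_N$ to these sets,*

$$\sup_{x\in A_N}\|Q_N^{\lfloor ct_N\rfloor}(x,\cdot)-\pi_{Q_N}\|\longrightarrow\begin{cases}1,&0<c<1,\\0,&c>1.\end{cases}$$

PROOF. For an integer $k\ge4$, take $t=\lfloor(1+1/k)t_N\rfloor$, $s=\lceil t/k\rceil$ and $\delta=1/k$. Then $K\le(10k)^{30k}$, so $K\beta_N(t)\to0$ for fixed $k$. Let $k$ tend to infinity with $N$ slowly enough that this remains true, and apply Theorem 1. The limit for $c>1$ follows from (ii) and (iii). The limit for $c<1$ follows from (1), (i) and (iii). □

For reversible chains, it is enough that a positive fraction of the states mix well. The first step of the proof below parallels a result of Chakraborti, Kim, Kim, Kim and Liu (2022) for regular graphs.

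**COROLLARY 4.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Suppose $P$ is reversible with respect to $\pi$, $0<\varepsilon\le\varepsilon_0$, and $\|P^t(x,\cdot)-\pi\|\le\varepsilon$ on a set $G$ with $\pi(G)=\eta>0$. Then there are a set $A$ with $\pi(A^c)\le C\varepsilon$ and an integer $m\le Ct\eta^{-1}\log(1/\varepsilon)$ such that every truncation $Q$ to $A$ satisfies*

$$\sup_{x\in A}\|Q^n(x,\cdot)-\pi_Q\|\le2^{-\lfloor n/m\rfloor}.$$

PROOF. By reversibility, $P^t(\cdot,G)/\eta$ is the density of $\pi_GP^t$ with respect to $\pi$. Hence $H=\{y:P^t(y,G)<\eta/2\}$ has $\pi(H)\le2\varepsilon$. For the stationary chain, with probability at least $1-4\varepsilon$, at least half of $X_0,X_t,\ldots,X_{(j-1)t}$ lie outside $H$. Each such state is followed $t$ steps later by a visit to $G$ with conditional probability at least $\eta/2$. The probability of not visiting $G$ by time $jt$ is therefore at most $4\varepsilon+e^{-j\eta/4}$, and

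$$\beta((j+1)t)\le5\varepsilon+e^{-j\eta/4}.$$

Take $j=\lceil4\eta^{-1}\log(1/\varepsilon)\rceil$. Apply Theorem 1 with $\delta=1/4$ and both time parameters equal to $(j+1)t$. □

For a graph, with $\eta$ and $\varepsilon\le\varepsilon_0$ fixed, this gives an induced subgraph on which the simple random walk mixes in $O(t)$ steps from every vertex.

## 4. Spectral gaps

**4.1. Weak Poincaré inequalities.** Variances of sample averages are governed by the spectral gap, whose reciprocal can be much smaller than the mixing time. In this section $P$ is reversible with respect to $\pi$. Define

$$\mathcal E_A(f)=\frac12\int_A\int_A\pi(dx)P(x,dy)\,(f(x)-f(y))^2,\qquad \mathcal E=\mathcal E_E.$$

The *spectral gap* $\operatorname{gap}(P_A)$ is the largest $\gamma$ such that

$$\gamma\inf_c\int_A(f-c)^2\,d\pi\le\mathcal E_A(f)\qquad\text{for all bounded }f.$$

We say that $P$ satisfies the *weak Poincaré inequality* $W(\tau,\varepsilon)$ if

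$$\operatorname{Var}_\pi(f)\le\tau\,\mathcal E(f)+\varepsilon\qquad\text{for all }f:E\to[0,1].$$

This inequality follows from convergence from warm starts. Suppose

$$\|\nu P^t-\pi\|\le\varepsilon\qquad\text{for every probability measure }\nu\le2\pi.\tag{9}$$

Given $f:E\to[0,1]$, let $g=f-\pi f$ and $d\nu=(1+g)\,d\pi$. Then $\pi(gP^tg)=\nu P^tf-\pi f\le\varepsilon$. Since $1-z^t\le t(1-z)$ on $[-1,1]$, the spectral theorem gives $\pi(g^2)-\pi(gP^tg)\le t\,\mathcal E(f)$. Thus (9) implies $W(t,\varepsilon)$.

Part (a) of the next theorem is the standard way to derive a weak Poincaré inequality [Röckner and Wang (2001) and Andrieu, Lee, Power and Wang (2022)]. Part (b) shows that this method, with the right set, loses only constant factors.

**THEOREM 2.** *Suppose $P$ is reversible with respect to $\pi$, and let $\tau\ge1$.*

(a) *If $\pi(A)>0$ and $\operatorname{gap}(P_A)\ge1/\tau$, then $W(\tau,\pi(A^c))$ holds.*

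(b) *If $W(\tau,\varepsilon)$ holds with $\varepsilon\le10^{-3}$, then there is a set $A$ with*

$$\pi(A^c)\le24\varepsilon\qquad\text{and}\qquad\operatorname{gap}(P_A)\ge\frac1{16000\,\tau}.$$

**4.2. A common exceptional set.** A weak Poincaré inequality controls each function outside a small set that depends on the function. The first step is to find one set that works for all functions. The separation argument used here comes from the factorization theorems of Nikishin (1970) and Maurey (1974).

**PROPOSITION 2.** *Suppose $W(\tau,\varepsilon)$ holds with $\varepsilon\le1/64$. Then there is a set $G$ with $\pi(G^c)\le8\varepsilon$ such that*

$$\int_Gf^2\,d\pi\le648\,\tau\,\mathcal E(f)$$

*for every bounded $f$ that has $0$ as a median under $\pi$.*

PROOF. Let $f=(f_1,\ldots,f_k)$ be a vector of bounded functions with median $0$. Choose $a>0$ with $a^2>\tau\sum_i\mathcal E(f_i)$. We first find a set $H$ such that

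$$\pi(H)\ge1-4\varepsilon,\qquad \int_H|f|^2\,d\pi\le324a^2.\tag{10}$$

For $\xi\in\mathbb R^k$, apply $W(\tau,\varepsilon)$, after rescaling, to $\cos\langle\xi,f\rangle$ and $\sin\langle\xi,f\rangle$. Adding the results and using $|e^{iu}-e^{iu'}|\le|u-u'|$ gives

$$\iint\big(1-\cos\langle\xi,f(x)-f(y)\rangle\big)\,\pi(dx)\pi(dy)\le\tau\,\mathcal E(\langle\xi,f\rangle)+8\varepsilon.$$

Average over a centered normal vector $\xi$ with covariance $I/(8a^2)$. This yields

$$\iint\Big(1-e^{-|f(x)-f(y)|^2/(16a^2)}\Big)\,\pi(dx)\pi(dy)\le\frac14.$$

Hence some $c\in\mathbb R^k$ satisfies $\pi(|f-c|>4a)\le1/\{4(1-e^{-1})\}<1/2$.

Let $g=(|f-c|-4a)^+$. Let $M\ge0$ be the smallest number with $\pi(g>M)\le4\varepsilon$, and put $g_M=\min(g,M)$. If $M>0$, then $\pi(g\ge M)\ge4\varepsilon$. In all cases, therefore, $4\varepsilon M^2\le\pi(g_M^2)$. The function $g_M$ is a 1-Lipschitz function of $f$ and vanishes on a set of probability at least $1/2$. So

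$$\pi(g_M^2)\le2\operatorname{Var}_\pi(g_M)\le2a^2+2\varepsilon M^2\le2a^2+\tfrac12\pi(g_M^2),$$

and $\pi(g_M^2)\le4a^2$. With $H=\{g\le M\}$, it follows that $\int_H|f-c|^2\,d\pi\le(4a+2a)^2$.

Since $f_i$ has median $0$ and $\pi(H)\ge3/4$, the inequality $|f_i-c_i|\ge|c_i|$ holds on a subset of $H$ of probability at least $1/4$. Summing over $i$ gives $|c|^2/4\le36a^2$. Thus $|c|\le12a$, and (10) follows from the triangle inequality.

Now let

$$\Omega=\{\omega\in L^2(\pi):0\le\omega\le1,\ \pi\omega\ge1-4\varepsilon\}.$$

This set is convex and weakly compact. We claim that some $\omega\in\Omega$ satisfies

$$\pi(\omega f_i^2)-324\tau\,\mathcal E(f_i)\le0,\qquad i=1,\ldots,k.\tag{11}$$

The vectors on the left, as $\omega$ varies, form a compact convex subset of $\mathbb R^k$. If this subset missed $(-\infty,0]^k$, separation would give $p_i\ge0$ with

$$\min_{\omega\in\Omega}\ \sum_ip_i\big\{\pi(\omega f_i^2)-324\tau\,\mathcal E(f_i)\big\}>0.$$

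This contradicts (10) for the functions $\sqrt{p_i}f_i$, with $\omega=1_H$ and $a^2$ sufficiently close to $\tau\sum_ip_i\mathcal E(f_i)$.

Each constraint in (11) is weakly closed. By compactness, a single $\omega\in\Omega$ satisfies the constraint for all bounded functions with median $0$. Take $G=\{\omega\ge1/2\}$. Then $1_G\le2\omega$ and $\pi(G^c)\le2\pi(1-\omega)\le8\varepsilon$. □

**4.3. Confining the chain.** Proposition 2 does not give a spectral gap for $P_G$, because $\mathcal E(f)$ includes transitions outside $G$. A second drift function supplies a set on which those transitions are not needed. The last step follows the Lyapunov method for Poincaré inequalities of Bakry, Barthe, Cattiaux and Guillin (2008).

PROOF OF THEOREM 2. For (a), let $0\le f\le1$ and $c=\pi_Af$. Then

$$\operatorname{Var}_\pi(f)\le\int_A(f-c)^2\,d\pi+\pi(A^c)\le\tau\,\mathcal E(f)+\pi(A^c).$$

For (b), take $G$ from Proposition 2. Put $T=648\tau$ and $\lambda=1/(4T)$. For $f:E\to[0,1]$ and $u=Pf(x)$, define

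$$\Psi f(x)=\begin{cases}(1-\lambda)u,&\text{if }x\in G\text{ and }u\le1/2,\\ \min\{1,\ u+\lambda\},&\text{otherwise.}\end{cases}$$

As in Proposition 1, the functions $v_0=0$ and $v_{j+1}=\Psi v_j$ increase to a fixed point $v$. Let $S_j=G^c\cup\{Pv_j>1/2\}$.

We show by induction that $\pi v_j\le48\varepsilon$. Suppose this holds for $j$. Since $v_j\le v_{j+1}\le Pv_j+\lambda$,

$$\mathcal E(v_j)=\pi\big(v_j(v_j-Pv_j)\big)\le\lambda\,\pi v_j.$$

As $48\varepsilon+\tau\lambda\le1/16$, the weak Poincaré inequality gives

$$\pi(v_j^2)\le(\pi v_j+\tau\lambda)\,\pi v_j+\varepsilon\le4\varepsilon.$$

The operator $P$ is a contraction on $L^2(\pi)$, so $\pi(S_j)\le8\varepsilon+4\pi(v_j^2)\le24\varepsilon$. Finally, $v_{j+1}\le(1-\lambda)Pv_j+2\lambda1_{S_j}$, and hence $\pi v_{j+1}\le48\varepsilon$. This completes the induction.

Let $A=\{v<1\}$ and $B=G\cap\{Pv\le1/2\}$. The sets $S_j$ increase to $B^c$, and $B\subset A$. Thus $\pi(A^c)\le24\varepsilon$. The fixed point equation gives

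$$v\le\tfrac12\ \text{ and }\ Pv-v\le\tfrac\lambda2\ \text{ on }B,\qquad Pv-v=-\lambda\ \text{ on }A\setminus B.\tag{12}$$

To bound the gap we use the ground state identity

$$\mathcal E(\phi f)=\frac12\iint\pi(dx)P(x,dy)\,\phi(x)\phi(y)(f(x)-f(y))^2+\int f^2\phi\,(\phi-P\phi)\,d\pi.\tag{13}$$

It holds for all bounded $\phi$ and $f$, by expanding the square and using reversibility.

Let $f$ be bounded on $A$, with median $0$ under $\pi_A$, and extend it by zero. Write

$$I=\int_Bf^2\,d\pi,\qquad J=\int_{A\setminus B}f^2\,d\pi.$$

First take $\phi=1-v$. This function vanishes outside $A$ and is at least $1/2$ on $B$. Also, $\phi f$ has median $0$ under $\pi$. Proposition 2, (13) and (12) give

$$\frac I4\le T\,\mathcal E(\phi f)\le T\,\mathcal E_A(f)+\frac{T\lambda}2I=T\,\mathcal E_A(f)+\frac I8.$$

Hence $I\le8T\,\mathcal E_A(f)$.

Next apply (13) to the kernel $P_A$ and the restriction of $\pi$ to $A$, with $\phi=1+v$ and with $f/(1+v)$ in place of $f$. Dropping the nonnegative double integral and using Lemma 1(a) and (12), we obtain

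$$\mathcal E_A(f)\ge\int_Af^2\,\frac{v-P_Av}{1+v}\,d\pi\ge\frac\lambda2(J-I).$$

So $J\le I+8T\,\mathcal E_A(f)$. Altogether,

$$\int_Af^2\,d\pi\le24T\,\mathcal E_A(f)=15552\,\tau\,\mathcal E_A(f).$$

Subtracting a median from an arbitrary bounded function on $A$ completes the proof. □

**4.4. Two consequences.** The first consequence is a spectral form of expander pruning. It shows that a spectral gap lost through a small perturbation can be restored, to within a constant factor, by truncation.

**COROLLARY 5.** *Let $P_0$ and $P$ be reversible with respect to $\pi$, with $\operatorname{gap}(P_0)\ge\gamma$ for some $0<\gamma\le1$. Suppose*

$$\eta=\int\pi(dx)\|P(x,\cdot)-P_0(x,\cdot)\|\le10^{-3}\gamma.$$

*Then there is a set $A$ with $\pi(A^c)\le24\eta/\gamma$ and $\operatorname{gap}(P_A)\ge\gamma/16000$.*

PROOF. For $0\le f\le1$, the values of $\mathcal E(f)$ for the two kernels differ by at most $\eta$. So $P$ satisfies $W(1/\gamma,\eta/\gamma)$, and Theorem 2 applies. □

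Many bounds for Metropolis algorithms assume a warm start. Together, the two theorems turn such a bound into one that holds from every state, for a slightly truncated target.

**COROLLARY 6.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $\pi$ be nonatomic with density $\pi(x)$. Let $P$ be an equal mixture of the identity and a Metropolis–Hastings kernel whose proposal density, with respect to the same reference measure, is at most $q^*$. Suppose (9) holds with $0<\varepsilon\le\varepsilon_0$, and*

$$\pi\{x:\pi(x)<q^*/M\}\le\varepsilon$$

*for some $M\ge1$. Then there are a set $A$ with $\pi(A^c)\le C\varepsilon$ and an integer $m\le Ct\log(tM/\varepsilon)$ such that*

$$\sup_{x\in A}\|P_A^n(x,\cdot)-\pi_A\|\le2^{-\lfloor n/m\rfloor}.$$

PROOF. Theorem 2 gives a set $H$ with $\pi(H^c)\le24\varepsilon$ and $\operatorname{gap}(P_H)\ge\gamma=1/(16000t)$. The spectrum of $P_H$ is nonnegative, so $P_H$ contracts centered functions in $L^2(\pi_H)$ by the factor $1-\gamma$. Applying the gap inequality to indicators of arbitrarily small sets shows that a move is accepted with probability at least $\gamma$ from $\pi_H$-almost every state.

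Let $\nu_x$ be the part of $P_H^k(x,\cdot)$ contributed by paths that accept at least one move and end at a point $y$ with $\pi(y)\ge q^*/M$. Its missing mass, averaged over $\pi_H(dx)$, is at most $e^{-\gamma k}+2\varepsilon$. Summing over the time of the last accepted move shows that $\nu_x$ has density at most $kq^*$ with respect to the reference measure. Its density with respect to $\pi_H$ is therefore at most $kM$, and has $L^2$ norm at most $\sqrt{kM}$. Running $k$ further steps gives

$$\int\pi_H(dx)\|P_H^{2k}(x,\cdot)-\pi_H\|\le2\varepsilon+(1+\sqrt{kM})e^{-\gamma k}.$$

The right side is at most $3\varepsilon$ for some $k=O(t\log(tM/\varepsilon))$. Apply Theorem 1 to $P_H$ and $\pi_H$, with $\delta=1/4$ and both time parameters equal to $2k$. The kernel $P_A$ is a truncation of $P_H$ to the resulting set $A$, and its invariant distribution is $\pi_A$. □

## 5. An example

The constant $K$ in Theorem 1 grows exponentially with $t/s$. The following nonreversible example shows that this growth is necessary when the conclusion has to hold for every truncation.

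Fix $t$, and take $s=1$ and $\delta=1/8$. A state consists of a list of $t$ numbers in $[0,1]$ and a level in $\{0,\ldots,L\}$. At each step the oldest number is discarded and a new uniform number is appended. Independently, a level $j<L$ moves to $j+1$ with probability $p=3/4$ and to $0$ otherwise. Level $L$ moves to $0$ with probability $q=1/(8t+8)$ and otherwise stays at $L$.

Under the invariant distribution $\pi$, the list is uniform and independent of the level. The probability $\ell$ of level $L$ is at most $p^L/q$. Choose $L$ so large that $\ell\le p^t/(8t)$.

Couple two chains with independent stationary starting states by using the same new numbers, and the same level decisions when both are below $L$. They agree at time $t$ unless all $t$ decisions are advances or one of the chains is at level $L$ before time $t$. Hence

$$\beta(t)\le p^t+2t\ell\le2(3/4)^t.$$

Suppose a nonempty set $A$ has property (ii) of Theorem 1. Fix $x_0\in A$, and let $Q$ send every step that leaves $A$ to $x_0$. If this happens at any of the times $2,\ldots,t+1$, then the list at time $t+1$ still contains the newest entry of $x_0$. That event has probability zero under $\pi$. So

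$$\mathbb P_x(2\le\sigma_A\le t+1)\le1/8\qquad\text{for all }x\in A.\tag{14}$$

We claim that $\mathbb P_x(\sigma_A\le1)\ge1/2$ for every state $x$. This is trivial outside $A$. For $x\in A$ at level $L$, property (ii) gives

$$\mathbb P_x(\sigma_A>t+1)\le(t+1)q+\ell+1/8\le3/8,$$

and the claim follows from (14). Suppose it holds at level $j+1$, and let $x\in A$ be at level $j$. The probability of stepping from $x$ to a state of $A$ at level $j+1$ is at most $2\,\mathbb P_x(\sigma_A=2)\le1/4$. Hence $P(x,A^c)\ge3/4-1/4$, and the claim follows by downward induction.

By stationarity, $2\pi(A^c)\ge\mathbb P_\pi(\sigma_A\le1)\ge1/2$. Any constant that can replace $K$ in Theorem 1 for $s=1$ and $\delta=1/8$ must therefore be at least $\frac18(4/3)^t$.

## 6. Conclusions

Once the average error of a chain is sufficiently small, a truncation of comparable probability gives convergence from every state in essentially the same time. For reversible chains, truncation likewise turns a weak Poincaré inequality with a small remainder into a spectral gap of the same order. Inequality (1) gives a converse to the first statement for truncations that rarely intervene, and Theorem 2(a) gives a converse to the second.

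These are existence results. The constants are large and have not been optimized. The sets depend on the kernel, and they need not be convex or be level sets of the target density. It would be useful to know when a set with a simple description will do, and when a suitable set can be found from simulation output.

Two further questions remain open here. One is whether the dependence of $K$ on $t/s$ can be reduced for reversible chains truncated by rejection. The other is whether Theorem 1 extends to cycles in which the same constraint is imposed after every component, as in the systematic scan Gibbs sampler for $\pi_A$.
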